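# THE GANGSTER RELAXATION OF THE QUADRATIC ASSIGNMENT PROBLEM AND QUANTUM PERMUTATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The gangster semidefinite relaxation of the quadratic assignment problem (QAP) is compared with the problem in which the entries of the permutation matrix are projections on a Hilbert space, possibly infinite dimensional, and the objective is evaluated in an arbitrary state. For order $n\ge1000$, every feasible matrix whose covariance has condition number at most $(n-2)/144$ is realized exactly by such a quantum permutation. The order $n$ of this threshold is best possible.

For $n\ge 1000$ and every objective, it follows that the range over the relaxation is at most 35 times the range over quantum permutations. The two minima agree exactly when matching large primitive strongly regular graphs with equal parameters, and to first order for Gaussian data. The main tool is a theorem that completes suitable partial arrays of projections to quantum permutations of the same order.

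**Keywords:** Quadratic assignment problem, semidefinite programming relaxations, gangster operator, quantum permutations, dilations.

**Contents:** 1 Introduction · 2 Vectors and projections · 3 Completing a submagic array · 4 Geometry of the relaxation · 5 Comparing the bounds · 6 Two families of instances · A Notation

## 1 INTRODUCTION

The gangster relaxation of Zhao, Karisch, Rendl and Wolkowicz [12] gives strong bounds for many instances of QAP. It can also be negative on nonnegative data, e.g. it gives $-12$ for Esc16d. We ask whether there is an assignment problem for which this relaxation is nearly right.

### 1.1 The Gangster Relaxation

For symmetric $A,B$ and arbitrary $C$, all real of order $n$, QAP asks for

$$\mu^*:=\min\{\operatorname{trace}(AXBX^T-2CX^T): X\text{ a permutation matrix}\}.$$

Call a pair $a=(i,j)$ a *cell*, and a row or column of cells a *line*. The feasible set $\mathcal F$ of the model $(QAP_{R2})$ in [12] consists of the Gram matrices $Y$ of vectors $v_0,(v_a)$ such that

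$$\|v_0\|=1,\quad\text{and the vectors in each line are pairwise orthogonal with sum }v_0. \tag{1.1}$$

The sums describe the minimal face, and orthogonality is the gangster constraint. The bound $\mu_{R2}$ is the minimum over $\mathcal F$ of

$$f(Y)=\sum_{i,j,k,l}A_{ik}B_{jl}Y_{(i,j),(k,l)}-2\sum_{i,j}C_{ij}Y_{0,(i,j)}. \tag{1.2}$$

### 1.2 Quantum Permutations

A *quantum permutation* [11] is an $n\times n$ array $(u_a)$ of orthogonal projections on a Hilbert space in which every line sums to $I$. For a unit vector $\psi$, the vectors $v_0=\psi$, $v_a=u_a\psi$ satisfy (1.1). Let $\mathcal Q\subset\mathcal F$ be the set of Gram matrices obtained in this way, and put $\mu_Q:=\inf_{\mathcal Q}f$. Then

$$\mu_{R2}\le\mu_Q\le\mu^*.$$

We use real Hilbert spaces of any dimension. Complex spaces give the same set after taking real parts. Thus $\mu_Q$ is the bottom of the spectrum of the QAP objective in the universal C*-algebra of [11], and $\mu_{R2}$ is a first-level relaxation in the sense of [10].

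Earlier work mainly gives necessary conditions and obstructions. Mančinska, Roberson and Varvitsiotis [9] show that semidefinite feasibility is strictly weaker than quantum isomorphism of graphs [1]. That notion uses tracial states, whereas our $\psi$ is arbitrary.

De las Cuevas, Drescher and Netzer [5] study quantum magic squares, i.e. arrays of positive semidefinite matrices with line sums $I$. They give a semidefinite condition necessary for dilation to a quantum permutation, and show that it can fail. Their sufficient condition covers entries within order $1/n^2$ of $I/n$. Banica and Skalski [3] ask when partial arrays of projections can be completed. They settle the cases of commuting entries, one missing row and column, and order two.

A related positive result is the semidefinite approximation of entangled unique games [7], where different measurements need not share projections. Here each projection lies in both a row and a column, and this is the main difficulty.

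### 1.3 Goals

We address three questions:

1. Which feasible matrices come from quantum permutations?
2. How far apart can $\mu_{R2}$ and $\mu_Q$ be?
3. Do they agree on natural families of instances?

### 1.4 Main Results

Let $n\ge1000$. Every $Y\in\mathcal F$ whose covariance has condition number at most $(n-2)/144$ lies in $\mathcal Q$ (Theorem 4.1). For $n$ divisible by 3, there are matrices outside $\mathcal Q$ with condition number $O(n)$ (Theorem 4.2). By comparison, condition number $1+O(1/n)$ is enough to leave the QAP polytope (Example 4.1).

For every linear objective, the range over $\mathcal F$ is at most 35 times the range over $\mathcal Q$ (Theorem 5.2). If $C=0$ and $A$ or $B$ has a transitive symmetry group, then $\mu_{R2}$ and $\mu_Q$, measured from the average cost, agree within a factor 200 (Theorem 5.1).

The two bounds are equal for the problem of matching primitive strongly regular graphs with the same parameters and $n\ge10440$ (Theorem 6.1). For independent Gaussian data both are $-(1+o(1))n^2$, although $|\mu^*|=o(n^2)$ (Theorem 6.2). In particular, Theorem 5.2 has no analogue for ordinary permutations.

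The constants are not optimized. The completions are in general infinite dimensional, and no finite dimensional version is claimed.

### 1.5 Outline

Section 2 turns feasible matrices into partial arrays of projections, and Section 3 proves the completion theorem. Section 4 locates $\mathcal Q$ inside $\mathcal F$. Sections 5 and 6 compare the bounds.

### 1.6 Preliminaries

The vector of ones is $e$, and $E=ee^T$, $P=I-E/n$. Operator norms are spectral unless marked otherwise. For projections $R,S$, the projection onto the sum of their ranges is $R\vee S$. On a space indexed by cells, $\rho_i$ and $\gamma_j$ are the coordinate projections onto row $i$ and column $j$.

For $Y\in\mathcal F$, the numbers $x_a=Y_{0a}=Y_{aa}$ form a doubly stochastic matrix. The *covariance* $\Sigma(Y)=(Y_{ab}-x_ax_b)$ is positive semidefinite and annihilates the indicator of each line. We regard it as an operator on the range of $P\otimes P$, and write $\kappa(Y)\in[1,\infty]$ for its condition number there, with $\kappa=\infty$ if it is singular.

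The barycenter $\hat Y$ of the lifted permutation matrices has $x_a=1/n$ and $\Sigma(\hat Y)=(P\otimes P)/(n-1)$, see [12, Theorem 3.1].

## 2 VECTORS and PROJECTIONS

**Lemma 2.1** *For $Y\in\mathcal F$ we have $\|\Sigma(Y)\|\le n\max_a x_a$, and*

$$\sum_{k,j}\Big\|\sum_iA_{ki}v_{ij}-\sum_lv_{kl}B_{lj}\Big\|^2=\|A\|_F^2+\|B\|_F^2-2\sum A_{ik}B_{jl}Y_{(i,j),(k,l)}. \tag{2.1}$$

**Proof.** Orthogonality within rows gives $\|\sum c_av_a\|^2\le n\sum_i\|\sum_jc_{ij}v_{ij}\|^2=n\sum c_a^2x_a$. For (2.1), expand and use (1.1). □

An array of projections is *submagic* if its entries are pairwise orthogonal in each line. Given $Y\in\mathcal F$, let $p_a$ be the projection onto the span of $v_a$. Then $(p_a)$ is submagic and $p_av_0=v_a$. This is the usual passage from orthonormal representations to projections, see [4]. However, the line sums

$$R_i=\sum_jp_{ij},\qquad S_j=\sum_ip_{ij} \tag{2.2}$$

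are generally far from $I$. The following condition leaves room to fill them.

**Definition 2.1** Put $\delta=1/144$. Projections $R_1,\dots,R_n,S_1,\dots,S_n$ on a finite dimensional Hilbert space form a *spread system* if $\sum R_i=\sum S_j$ and

$$\frac1n\sum_j(R_i\vee S_j-R_i)\preceq\delta I\quad\forall i,\qquad \frac1n\sum_i(R_i\vee S_j-S_j)\preceq\delta I\quad\forall j. \tag{2.3}$$

We verify (2.3) with the next lemma.

**Lemma 2.2** *Let $T$ be a linear map between finite dimensional Hilbert spaces. Let $\rho,\gamma$ be commuting projections on its domain, and $\chi=\rho\vee\gamma$. Let $R,S$ project onto the ranges of $T\rho,T\gamma$. If all nonzero eigenvalues of $\chi T^*T\chi$ are at least $\ell>0$, then*

$$R\vee S\preceq\ell^{-1}T(\rho+\gamma)T^*,\qquad R\vee S-R\preceq\ell^{-1}(I-R)T\gamma T^*(I-R).$$

**Proof.** The operator $T\chi T^*$ has the same nonzero eigenvalues, and its range is that of $R\vee S$. Since $\chi\preceq\rho+\gamma$, the first inequality follows. Multiply it on both sides by $I-R$ to get the second. □

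## 3 COMPLETING a SUBMAGIC ARRAY

Everything in this section holds for both real and complex spaces.

**Theorem 3.1** *Let $n\ge1000$, and let $(p_a)$ be a submagic array on a finite dimensional space $H$ whose line sums form a spread system. Then there is a quantum permutation $(u_a)$ of the same order $n$, on a space containing $H$, with $u_a\succeq p_a$ for every cell.*

We fill all lines on $H$ by adding a new space $H'$. This leaves incomplete lines on $H'$, but they again form a spread system, so the step can be repeated. Layer-by-layer extension is familiar for free groups [2]. Here each layer must respect rows and columns together.

### 3.1 Distributing the Defects

For a spread system put $D_i=I-R_i$, $D'_j=I-S_j$ and $G_{ij}=I-R_i\vee S_j$. The range of $G_{ij}$ is the space still available to cell $(i,j)$.

**Lemma 3.1** *For every spread system there are operators $Q_{ij}$ with*

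$$\frac1{2n}G_{ij}\preceq Q_{ij}\preceq\frac2nG_{ij},\qquad \sum_jQ_{ij}=D_i,\qquad\sum_iQ_{ij}=D'_j. \tag{3.1}$$

**Proof.** For self-adjoint $Q_{ij}=G_{ij}Q_{ij}G_{ij}$, consider the errors

$$F_i=D_i-\sum_jQ_{ij},\qquad F'_j=D'_j-\sum_iQ_{ij}.$$

Suppose their norms are at most $\zeta$. Both families have the same average $\bar F$. Put $M_{ij}=F_i+F'_j-\bar F$, and add $G_{ij}M_{ij}G_{ij}/n$ to $Q_{ij}$.

We have $\|M_{ij}\|\le3\zeta$ and $\frac1n\sum_jD_iM_{ij}D_i=F_i$. With $\Xi_j=D_i-G_{ij}=R_i\vee S_j-R_i$, the new error in row $i$ is therefore

$$\frac1n\sum_j\big(\Xi_jM_{ij}D_i+G_{ij}M_{ij}\Xi_j\big).$$

By (2.3) and Cauchy–Schwarz, $\frac1n\sum_j\|\Xi_jx\|\le\sqrt\delta\,\|x\|$ for every $x$. So the new error has norm at most $6\sqrt\delta\,\zeta=\zeta/2$. The same holds for columns.

Start with $Q_{ij}=G_{ij}/n$, where $\zeta=\delta$. The iteration converges, and changes each $Q_{ij}$ by at most $6\delta/n<1/(2n)$ in norm. □

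### 3.2 Prescribing the Row and Column Blocks

To dilate the $Q_a$ we must solve an operator version of the gangster constraints. This is the necessary condition of [5, Proposition 18]. We first show how to correct an approximate solution.

**Lemma 3.2** *Let $\mathcal R,\mathcal S$ be projections on a finite dimensional space $\mathcal E=\bigoplus_a\mathcal E_a$ with equal diagonal blocks, $\mathcal R_{aa}=\mathcal S_{aa}$. Suppose that $\mathcal R$ commutes with every $\rho_i$, that $\mathcal S$ commutes with every $\gamma_j$, and that*

$$\|\rho_i(\mathcal R\vee\mathcal S-\mathcal R)\rho_i\|\le\delta,\qquad \|\gamma_j(\mathcal R\vee\mathcal S-\mathcal S)\gamma_j\|\le\delta\qquad\forall i,j. \tag{3.2}$$

*Put $N=I-\mathcal R\vee\mathcal S$. Suppose a self-adjoint $K_0=NK_0N$ satisfies each of the equations*

$$\rho_iK\rho_i=\rho_i(I-\mathcal R),\qquad\gamma_jK\gamma_j=\gamma_j(I-\mathcal S) \tag{3.3}$$

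*with error at most $\zeta$ in norm. Then (3.3) has a self-adjoint solution $K=NKN$ with $\|K-K_0\|\le6\zeta$.*

**Proof.** Let $F_i,F'_j$ be the right sides minus the left sides at $K_0$. They agree on their common cell, i.e. $\gamma_jF_i\gamma_j=\rho_iF'_j\rho_i$. Hence

$$M=\sum_iF_i+\sum_jF'_j-\sum_{i,j}\gamma_jF_i\gamma_j$$

has row blocks $F_i$, column blocks $F'_j$, and norm at most $3\zeta$.

Replace $K_0$ by $K_0+NMN$. Write $N=(I-\mathcal R)-\Xi$, where $\Xi$ is a projection with $\|\Xi\rho_i\|\le\sqrt\delta$. Since $F_i=(I-\mathcal R)F_i(I-\mathcal R)$, the new row error is

$$\rho_i\big[(I-\mathcal R)M(I-\mathcal R)-NMN\big]\rho_i=\rho_i\big[\Xi MN+(I-\mathcal R)M\Xi\big]\rho_i.$$

Its norm is at most $6\sqrt\delta\,\zeta=\zeta/2$, and likewise for columns. Iterate. □

### 3.3 The Extension Step

**Lemma 3.3** *Let $n\ge1000$, let $(R_i,S_j)$ be a spread system on $H$, and let $(Q_a)$ satisfy (3.1). Then there are a spread system $(R'_i,S'_j)$ on a space $H'$, and projections $q_a$ on $H\oplus H'$ with upper left blocks $Q_a$, such that*

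$$\sum_jq_{ij}=(I-R_i)\oplus R'_i,\qquad\sum_iq_{ij}=(I-S_j)\oplus S'_j. \tag{3.4}$$

**Proof.** Let $\mathcal E_a=\operatorname{ran}G_a$ and $\mathcal E=\bigoplus\mathcal E_a$. For $x\in\bigoplus_i\operatorname{ran}D_i$ and $y\in\bigoplus_j\operatorname{ran}D'_j$ define

$$(Jx)_{ij}=Q_{ij}^{1/2}x_i,\qquad(J'y)_{ij}=Q_{ij}^{1/2}y_j.$$

By (3.1), $J$ and $J'$ are isometries into $\mathcal E$. Put $\mathcal R=JJ^*$ and $\mathcal S=J'J'^*$. The block $\mathcal R_{ab}$ is $Q_a^{1/2}Q_b^{1/2}$ if $a,b$ share a row, and zero otherwise. The same holds for $\mathcal S$ with columns.

*i) The angle between $\mathcal R$ and $\mathcal S$.* Let $T(x,y)=Jx-J'y$. Its kernel contains $((D_iz)_i,(D'_jz)_j)$ for every $z\in H$. So $(x,y)\perp\ker T$ implies $\sum x_i+\sum y_j=0$. With $\sigma^2=\|x\|^2+\|y\|^2$, we then have

$$\frac1n\sum_{i,j}\|x_i-y_j\|^2=\sigma^2+\frac2n\Big\|\sum_ix_i\Big\|^2\ge\sigma^2.$$

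On the other hand, (2.3) gives

$$\frac1n\sum_{i,j}\|(I-G_{ij})(x_i-y_j)\|^2\le2\delta\sigma^2.$$

By (3.1) and the triangle inequality,

$$\|T(x,y)\|^2\ge\frac1{2n}\sum_{i,j}\|G_{ij}(x_i-y_j)\|^2\ge\tfrac12(1-\sqrt{2\delta})^2\sigma^2\ge\sigma^2/3.$$

Lemma 2.2, applied to the two summands of the domain of $T$, yields

$$\mathcal R\vee\mathcal S\preceq3(\mathcal R+\mathcal S),\qquad \mathcal R\vee\mathcal S-\mathcal R\preceq3(I-\mathcal R)\mathcal S(I-\mathcal R). \tag{3.5}$$

Now $\rho_i\mathcal S\rho_i=\bigoplus_jQ_{ij}$ has norm at most $2/n$. Hence the first norm in (3.2) is at most $6/n\le\delta$, and by symmetry so is the second. Lemma 3.2, with $K_0=N$ and $\zeta=6/n$, gives a solution of (3.3) with

$$(1-36/n)N\preceq K\preceq(1+36/n)N. \tag{3.6}$$

*ii) The projections.* Let $H'=\operatorname{ran}N$, and define

$$V_a:\mathcal E_a\to H\oplus H',\qquad V_a\xi=(Q_a^{1/2}\xi,\;K^{1/2}\xi).$$

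For cells $a,b$ in one line, (3.3) says that

$$V_a^*V_b=Q_a^{1/2}Q_b^{1/2}+K_{ab}$$

is $I$ if $a=b$ and zero otherwise. So the operators $q_a=V_aV_a^*$ form a submagic array.

The upper left block of $\sum_jq_{ij}$ is $D_i$. Its lower left block sends $z$ to $K^{1/2}$ applied to the vector $(Q_{ij}^{1/2}z)_j$, supported on row $i$. That vector lies in $\operatorname{ran}\mathcal R\subset\ker K$, so the block vanishes. Columns are treated in the same way. This proves (3.4) with the projections

$$R'_i=K^{1/2}\rho_iK^{1/2},\qquad S'_j=K^{1/2}\gamma_jK^{1/2}.$$

Both families sum to $K$.

*iii) The new system is spread.* Fix $i,j$ and let $\chi=\rho_i\vee\gamma_j$. Take $\xi\perp\ker(\chi K\chi)$. Then $\xi$ is supported on row $i$ and column $j$, and is orthogonal to the ranges of $\rho_i\mathcal R$ and $\gamma_j\mathcal S$. Hence

$$\langle\xi,\mathcal R\xi\rangle=\sum_{k\ne i}\|Q_{kj}^{1/2}\xi_{kj}\|^2\le\frac2n\|\xi\|^2,$$

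and the same bound holds for $\mathcal S$. By (3.5) and (3.6),

$$\langle\xi,K\xi\rangle\ge(1-36/n)(1-12/n)\|\xi\|^2\ge0.9\|\xi\|^2.$$

Apply Lemma 2.2 with $T=K^{1/2}$ and average over $j$:

$$\frac1n\sum_j(R'_i\vee S'_j-R'_i)\preceq\frac{\|K\|}{0.9\,n}I\preceq\frac2nI\preceq\delta I.$$

The column condition follows by symmetry. □

**Proof of Theorem 3.1.** Starting from $H_0=H$, apply Lemmas 3.1 and 3.3 repeatedly. We obtain spaces $H_t$ and projections $q_a^{(t)}$ on $H_t\oplus H_{t+1}$. Extend all operators by zero to $\bigoplus_{t\ge0}H_t$.

By (3.4), the projections $p_a,q_a^{(0)},q_a^{(1)},\dots$, with $a$ running over any one line, sum strongly to $I$. They are therefore pairwise orthogonal. Thus $u_a=p_a+\sum_tq_a^{(t)}$ is a projection, and every line of $(u_a)$ sums to $I$. □

The proof also gives a dilation theorem with entrywise radius of order $1/n$.

**Corollary 3.1** *Let $n\ge1000$. Every quantum magic square of order $n$ with $I/(2n)\preceq Q_a\preceq2I/n$, with entries of any finite size, is a compression of a possibly infinite dimensional quantum permutation of order $n$.*

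**Proof.** Take $p_a=0$, and use the given $Q_a$ in the first application of Lemma 3.3. □

## 4 GEOMETRY of the RELAXATION

### 4.1 Well Conditioned Matrices

**Proposition 4.1** *Let $n\ge1000$ and $Y\in\mathcal F$. If the system (2.2) is spread, then $Y\in\mathcal Q$.*

**Proof.** Take $(u_a)$ from Theorem 3.1. The projection $u_{ij}-p_{ij}$ is orthogonal to $R_i$, whose range contains $v_0$. Hence $u_av_0=p_av_0=v_a$. □

**Theorem 4.1** *Let $n\ge1000$. If $Y\in\mathcal F$ and $\kappa(Y)\le(n-2)/144$, then $Y\in\mathcal Q$.*

**Proof.** Let $W$ have columns $v_a-x_av_0$. Then $W^TW=\Sigma(Y)$ and $\operatorname{ran}W\perp v_0$. The projections onto the ranges of $W\rho_i$ and $W\gamma_j$ are $R_i-v_0v_0^T$ and $S_j-v_0v_0^T$. Removing $v_0v_0^T$ does not change the differences in (2.3).

Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of the covariance on the range of $P\otimes P$. Let $\chi=\rho_i\vee\gamma_j$ and $\xi\perp\ker(\chi W^TW\chi)$. Then $\xi$ is supported on row $i$ and column $j$, and sums to zero on each. Every other line contains at most one nonzero entry of $\xi$. Since

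$$P\otimes P\succeq I-I\otimes E/n-E/n\otimes I,$$

we get $\|W\xi\|^2\ge\lambda_{\min}(1-2/n)\|\xi\|^2$. Lemma 2.2 and $\sum_jW\gamma_jW^T\preceq\lambda_{\max}I$ now give

$$\frac1n\sum_j(R_i\vee S_j-R_i)\preceq\frac{\kappa(Y)}{n-2}I\preceq\delta I.$$

The same holds for columns, so Proposition 4.1 applies. □

**Example 4.1** Let $z=(e_1-e_2)\otimes(e_1-e_2)$ and $z'=(e_3-e_4)\otimes(e_3-e_4)$. Subtract $2(zz'^T+z'z^T)/n^2$ from the cell block of $\hat Y$. For large $n$ the result is feasible, with $\kappa=1+O(1/n)$. Its entry at $(1,1),(3,3)$ is negative. So it lies in $\mathcal Q$, but outside both the QAP polytope and the nonnegative relaxation $(QAP_{R3})$ of [12].

### 4.2 An Obstruction

Quantum permutations of order three have commuting entries, see [5]. The next proof uses a stable consequence of this rigidity.

**Theorem 4.2** *There are absolute constants $c,c'>0$ such that the following hold whenever $3$ divides $n$.*

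1. *There is a linear function $\Phi$ with $0\le\Phi\le31$ on $\mathcal F$, $\min_{\mathcal F}\Phi=0$, and $\Phi\ge c$ on $\mathcal Q$.*
2. *There is $Y\in\mathcal F\setminus\mathcal Q$ with $\kappa(Y)\le c'n$.*

**Proof.** Let $n=3m$, and split the indices into consecutive groups $I_1,I_2,I_3$ of size $m$. Put

$$r_{i\beta}=\sum_{j\in I_\beta}v_{ij},\qquad r'_{\alpha j}=\sum_{i\in I_\alpha}v_{ij},\qquad s_{\alpha\beta}=\frac1m\sum_{i\in I_\alpha,\,j\in I_\beta}v_{ij},$$

$$\Phi=\frac1m\sum_{\alpha,\beta}\Big(\sum_{i\in I_\alpha}\|r_{i\beta}-s_{\alpha\beta}\|^2+\sum_{j\in I_\beta}\|r'_{\alpha j}-s_{\alpha\beta}\|^2\Big)+\|s_{11}+s_{22}+s_{33}-v_0/2\|^2.$$

This is linear in $Y$. The vectors $r,r',s$ have norm at most one, so each of the 18 variances is at most one, and $\Phi\le18+(7/2)^2<31$.

*A feasible zero.* Combine the six lifted permutation matrices of order three, with weight $-1/24$ on the identity and $5/24$ on each other permutation. Every affine function $g$ of a $3\times3$ permutation matrix satisfies $\sum_\pi\operatorname{sgn}(\pi)g(\pi)=0$. Hence

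$$g(\mathrm{id})^2\le5\sum_{\pi\ne\mathrm{id}}g(\pi)^2,$$

so the combination is positive semidefinite. It satisfies the linear constraints, and is therefore the Gram matrix of vectors $z_0,z_{\alpha\beta}$ as in (1.1), with $\|z_{\alpha\beta}\|^2\le5/12$. Equality holds above for $g=\operatorname{trace}-1/2$. Thus $z_{11}+z_{22}+z_{33}=z_0/2$.

For $i\in I_\alpha$, $j\in I_\beta$, define

$$v_{ij}=m^{-1/2}z_{\alpha\beta}\otimes e_{(i+j)\bmod m},\qquad v_0=m^{-1/2}z_0\otimes e,$$

with second factors in $\mathbb R^m$. This gives $Y^\circ\in\mathcal F$ with $\Phi(Y^\circ)=0$ and all $x_a\le5/(4n)$.

*The bound on $\mathcal Q$.* Let $v_a=u_a\psi$, and put $T_{\alpha\beta}=\frac1m\sum_{I_\alpha\times I_\beta}u_{ij}$. These are contractions with line sums $I$, and $T_{\alpha\beta}\psi=s_{\alpha\beta}$. Write $\approx$ for equality of vectors up to an absolute constant times $\sqrt\Phi$.

The operator $T_{\alpha\beta}$ is the average over $i\in I_\alpha$ of the projections $\sum_{j\in I_\beta}u_{ij}$. The $i$-th projection fixes $r_{i\beta}$ and annihilates $r_{i\beta'}$ for $\beta'\ne\beta$. The same reasoning applies to columns. Therefore

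$$T_{\alpha\beta}s_{\alpha\beta}\approx s_{\alpha\beta},\qquad T_{\alpha\beta}s_{\alpha\beta'}\approx0\approx T_{\alpha\beta}s_{\alpha'\beta}\quad(\alpha'\ne\alpha,\ \beta'\ne\beta).$$

Apply $T_{13},T_{23},T_{11}$ to $s_{11}+s_{22}+s_{33}\approx\psi/2$. This gives

$$T_{13}s_{22}\approx s_{13}/2,\qquad T_{23}s_{11}\approx s_{23}/2,\qquad T_{11}(s_{22}+s_{33})\approx-s_{11}/2.$$

The line sums imply $s_{22}-s_{33}=s_{13}-s_{21}$, so $T_{11}s_{22}\approx-s_{11}/4$. Consequently

$$s_{22}=(T_{11}+T_{12}+T_{13})s_{22}\approx-s_{11}/4+s_{13}/2.$$

Applying $T_{23}$ yields $0\approx-s_{23}/8$. By symmetry, $s_{\alpha\beta}\approx0$ whenever $\alpha\ne\beta$. Then $3\psi\approx s_{11}+s_{22}+s_{33}\approx\psi/2$, which bounds $\Phi$ below by an absolute constant $c\in(0,1]$. This proves 1.

For 2, take $Y=(1-\varepsilon)Y^\circ+\varepsilon\hat Y$ with $\varepsilon=c/32$. Then $\Phi(Y)<c$. Covariance is concave in the semidefinite order, so $\Sigma(Y)\succeq\varepsilon(P\otimes P)/(n-1)$. Lemma 2.1 gives $\|\Sigma(Y)\|\le5/4$. □

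## 5 COMPARING THE BOUNDS

### 5.1 Instances with a Transitive Symmetry

The average cost of a permutation is $\bar\mu=f(\hat Y)$. The next result covers, for example, the traveling salesman problem and hypercube distances.

**Theorem 5.1** *Let $n\ge1000$ and $C=0$. If $A$ or $B$ is invariant under a transitive permutation group, then*

$$\frac{\bar\mu-\mu_{R2}}{200}\le\bar\mu-\mu_Q\le\bar\mu-\mu_{R2}.$$

**Proof.** Average an optimal $Y\in\mathcal F$ over the group. It remains optimal and has all $x_a=1/n$. By Lemma 2.1, $\|\Sigma(Y)\|\le1$. Since $Y$ and $\hat Y$ have the same diagonal, covariance is affine on the segment between them. Hence $Y'=(Y+199\hat Y)/200$ has

$$\kappa(Y')\le1+(n-1)/199\le(n-2)/144.$$

By Theorem 4.1, $\mu_Q\le f(Y')=(\mu_{R2}+199\bar\mu)/200$. □

### 5.2 Arbitrary Objectives

We use the standard extension of a partial permutation to twice its order; compare [3, Proposition 3.6] for order two. Let $m=\lfloor n/2\rfloor$. Choose a set $\mathcal I$ of $m$ rows and a set $\mathcal J$ of $m$ columns. Give each $j\in\mathcal J$ its own row $j^*\notin\mathcal I$, and each $i\in\mathcal I$ its own column $i^*\notin\mathcal J$. Given $Y\in\mathcal F$, define for $i\in\mathcal I$, $j\in\mathcal J$

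$$u_{ij}=u_{j^*i^*}=p_{ij},\qquad u_{ii^*}=I-\sum_{l\in\mathcal J}p_{il},\qquad u_{j^*j}=I-\sum_{k\in\mathcal I}p_{kj}. \tag{5.1}$$

If $n$ is odd, put $I$ where the unused row and column meet. All other entries are zero.

This is a quantum permutation with $u_av_0=v_a$ on $\mathcal I\times\mathcal J$. In particular, $\mu_Q=\mu_{R2}$ whenever the objective involves at most half of the rows and half of the columns.

**Theorem 5.2** *Let $n\ge1000$, let $f$ be any linear function of $Y$, and put $\omega=\sup_{\mathcal Q}f-\inf_{\mathcal Q}f$. Then*

$$\omega\le\max_{\mathcal F}f-\min_{\mathcal F}f\le35\,\omega.$$

By Theorem 4.2, the factor cannot be replaced by $1+o(1)$.

**Proof.** Let $Y\in\mathcal F$. By Birkhoff's theorem, some convex combination $Y_0$ of lifted permutation matrices has the same diagonal as $Y$. Direct sums show that $Y_0\in\mathcal Q$. It suffices to prove $|f(\Delta)|\le17\omega$ for $\Delta=Y-Y_0$.

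Row $0$ of $\Delta$ vanishes. The entries $\Delta_{(i,j),(k,l)}$ vanish if $i=k$ or $j=l$, and sum to zero over each of the four indices. The same holds for the partial transpose, defined on the cell block by

$$\Delta^\Gamma_{(i,j),(k,l)}=\Delta_{(i,l),(k,j)}.$$

*i) A bound on $f(\Delta^\Gamma)$.* For a real matrix $Z$, put $w_{ik}=\sum_lZ_{kl}v_{il}$. The quadratic form of $Y^\Gamma$ at $Z$ is $\sum\langle w_{ik},w_{ki}\rangle$. Its absolute value is at most $\sum\|w_{ik}\|^2=\|Z\|_F^2$. The same holds for $Y_0$, so $\|\Delta^\Gamma\|\le2$.

Thus $\hat Y\pm\Delta^\Gamma/(4(n-1))$ are feasible with $\kappa\le3$. By Theorem 4.1 they lie in $\mathcal Q$, and so

$$|f(\Delta^\Gamma)|\le2n\omega. \tag{5.2}$$

*ii) Averaging (5.1).* Make the choices in (5.1) uniformly at random, and use the same choices for $Y$ and $Y_0$. The array of vectors $u_av_0$ is a fixed permutation matrix times $v_0$, plus

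$$\sum_{a\in\mathcal I\times\mathcal J}Z_av_a,\qquad Z_{(i,j)}=(e_i-e_{j^*})\otimes(e_j-e_{i^*}).$$

The two resulting members of $\mathcal Q$ therefore differ by $\Delta'=\sum_{a,b\in\mathcal I\times\mathcal J}\Delta_{ab}Z_aZ_b^T$. Hence $|f(\mathbb E\Delta')|\le\omega$.

Two given cells $(i,j),(k,l)$ with $i\ne k$, $j\ne l$ both lie in $\mathcal I\times\mathcal J$ with probability $\theta^2$, where $\theta=m(m-1)/(n(n-1))$. Given this event, $(j^*,l^*)$ and $(i^*,k^*)$ are independent uniform ordered pairs of distinct indices, outside $\{i,k\}$ and $\{j,l\}$ respectively. Thus $\mathbb E\Delta'$ is obtained from $\Delta$ by applying

$$\tau(e_i\otimes e_k)=\theta\,\mathbb E\,(e_i-e_{i'})\otimes(e_k-e_{k'})$$

to the two row indices and, separately, to the two column indices. Here $i',k'$ are uniform distinct indices outside $\{i,k\}$.

If a matrix $M$ has zero diagonal and zero line sums, expanding the four terms gives

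$$\tau(M)=\theta\Big(M+\frac{2M}{n-2}+\frac{M+M^T}{(n-2)(n-3)}\Big).$$

So $\tau$ multiplies such symmetric matrices by $\tau_+=\theta(n-1)/(n-3)$, and such skew-symmetric matrices by $\tau_-=\theta n/(n-2)$. The tensor $(\Delta+\Delta^\Gamma)/2$ is symmetric in both index pairs, and $(\Delta-\Delta^\Gamma)/2$ is skew-symmetric in both. Therefore

$$\mathbb E\Delta'=\frac{\tau_+^2+\tau_-^2}{2}\Delta+\frac{\tau_+^2-\tau_-^2}{2}\Delta^\Gamma.$$

For $n\ge1000$ we have $\tau_\pm\in[0.249,0.251]$ and $\tau_+-\tau_-=2\theta/((n-2)(n-3))$. The first coefficient is at least $0.062$, and the second is at most $n^{-2}$. With (5.2) we obtain

$$|f(\Delta)|\le\frac{1+2/n}{0.062}\,\omega\le17\omega.\qquad\square$$

## 6 TWO FAMILIES of INSTANCES

### 6.1 Strongly Regular Graphs

Quantum isomorphism requires $Au=uB$ as an operator identity. This forces equal homomorphism counts from all planar graphs [8]. On a single vector the requirement is much weaker.

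**Theorem 6.1** *Let $A,B$ be adjacency matrices of primitive strongly regular graphs with the same parameters, of degree $d$ and order $n\ge10440$. Then there are a quantum permutation $u$ and a unit vector $\psi$ with*

$$(Au-uB)_{ij}\,\psi=0\qquad\forall i,j.$$

*For the data $(A,-B,0)$ we have $\mu_Q=\mu_{R2}=-nd$.*

**Proof.** Let $A_0=I$, $A_1=A$, $A_2=E-I-A$, with row sums $d_s$. Let $E_0=E/n,E_1,E_2$ be the eigenprojections of $A$, with ranks $m_r$. Define $B_s$ and $F_r$ in the same way from $B$.

Both $(A_s)$ and $(E_r)$ are orthogonal bases of the algebra generated by $A$, and the isomorphism $A_s\mapsto B_s$ sends $E_r$ to $F_r$. Hence

$$\sum_s\frac{A_s\otimes B_s}{nd_s}=\sum_r\frac{E_r\otimes F_r}{m_r}.$$

Use this as the cell block of $Y$, with $Y_{00}=1$ and $Y_{0a}=1/n$. This is the usual feasible point from coherent algebras, cf. [9]. The left side shows the gangster zeros. The right side shows that $\Sigma(Y)=\sum_{r=1,2}E_r\otimes F_r/m_r$, so $Y\in\mathcal F$.

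The absolute bound [6] states that $n\le m_r(m_r+3)/2$ for $r=1,2$. Thus $m_1,m_2\ge144$ and $\|\Sigma(Y)\|\le\delta$.

The inner products between the orthonormal bases $(\sqrt n\,v_{il})_l$ and $(\sqrt n\,v_{kj})_k$ are $\sum_s(A_s)_{ik}(B_s)_{lj}/d_s$. As a matrix in $(l,k)$, this is a sum of three rank-one partial isometries on disjoint sets of rows and columns. So $R_iS_jR_i$ is a projection, and $R_i$ commutes with $S_j$. With $W$ as in Theorem 4.1, we have $\sum_jS_j=n(v_0v_0^T+WW^T)$. It follows that

$$\frac1n\sum_j(R_i\vee S_j-R_i)=(I-R_i)WW^T(I-R_i)\preceq\delta I.$$

The same holds for columns, so $Y\in\mathcal Q$ by Proposition 4.1. Finally, $\sum A_{ik}B_{jl}Y_{(i,j),(k,l)}=nd$, and both assertions follow from (2.1). □

### 6.2 Gaussian Data

**Theorem 6.2** *Let $C=0$. Let $A,B$ be independent symmetric matrices whose entries on and above the diagonal are independent centered Gaussians, of variance $2$ on the diagonal and $1$ elsewhere. Then, as $n\to\infty$,*

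$$\mu_{R2}/n^2\to-1,\qquad\mu_Q/n^2\to-1$$

*in probability, while $|\mu^*|=O(n^{3/2}\sqrt{\log n})$ with probability tending to one.*

**Proof.** We have $\|A\|_F^2,\|B\|_F^2=(1+o(1))n^2$. Identity (2.1), with $-B$ in place of $B$, gives $\mu_{R2}\ge-(1+o(1))n^2$. Given $A$, the cost of each permutation is a centered Gaussian of variance $2\|A\|_F^2$. A union bound shows that all $n!$ costs are $O(n^{3/2}\sqrt{\log n})$ in absolute value. It remains to bound $\mu_Q$ from above.

Fix a positive integer $h$ and $\varepsilon\in(0,1)$. Compress $A$ and $B$ to $e^\perp$. Order the eigenvalues of the first increasingly and those of the second decreasingly. Split each list into $h$ consecutive groups of nearly equal sizes $m_1,\dots,m_h$, with eigenprojections $E_r$ and $F_r$.

By orthogonal invariance, each of these projects onto a uniformly random subspace of $e^\perp$. Concentration on the sphere and a union bound show that $n(E_r)_{ii}/m_r$ and $n(F_r)_{ii}/m_r$ tend to one, uniformly in $i,r$. By the semicircle law and its symmetry,

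$$\sum_r\frac{\operatorname{trace}(AE_r)\operatorname{trace}(BF_r)}{m_r}=-(c_h+o(1))n^2. \tag{6.1}$$

Here $c_h$ is the average of the squared means of the $h$ quantile slices of the semicircle distribution of variance one. Thus $c_h\to1$ as $h\to\infty$.

Use Lemma 3.2 on $\mathbb R^{n^2}$ with $\mathcal R=I\otimes E/n$ and $\mathcal S=E/n\otimes I$. Then $N=P\otimes P$, the norms in (3.2) equal $1/n$, and (3.3) asks that every row and column block equal $P$. The matrix

$$K_0=(1-\varepsilon)\,n\sum_r\frac{E_r\otimes F_r}{m_r}+\varepsilon N$$

satisfies these equations with error $o(1)$. We obtain an exact solution $K$ with $\|K-K_0\|=o(1)$.

Let $Y$ have all $x_a=1/n$ and covariance $K/n$. With probability tending to one, $Y\in\mathcal F$ and $\kappa(Y)\le2(h+2)/\varepsilon$. So $Y\in\mathcal Q$ by Theorem 4.1. Its objective value is

$$f(Y)=\frac{(e^TAe)(e^TBe)}{n^2}+\frac1n\operatorname{trace}\,(A\otimes B)K.$$

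The first term and the contribution of $\varepsilon N$ are bounded in probability. The trace norm of $A\otimes B$ is at most $n\|A\|_F\|B\|_F$, so replacing $K$ by $K_0$ changes the value by $o(n^2)$. By (6.1),

$$\mu_Q\le-\big((1-\varepsilon)c_h+o(1)\big)n^2.$$

Now let $h\to\infty$ and $\varepsilon\to0$. □

## A Notation

- $\mathcal F$, $\mathcal Q$: the gangster feasible set, and its subset realized by quantum permutations
- $\mu^*$, $\mu_Q$, $\mu_{R2}$: the optimal values over permutations, $\mathcal Q$ and $\mathcal F$
- $\hat Y$, $\bar\mu$: the barycenter and its objective value
- $\Sigma(Y)$, $\kappa(Y)$: the covariance and its condition number
- $\rho_i$, $\gamma_j$: the coordinate projections onto a row and a column
- $R\vee S$: the projection onto the sum of two ranges
- $\delta$: the constant $1/144$
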